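# A Fourth-Root Lower Bound for Deterministic Fixed Point Algorithms Without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type theorem of Jailoka and Suantai for split null point and multivalued fixed point problems assumes the endpoint condition. We determine, up to logarithmic factors, the cost of removing this condition from the fixed point problem for nonexpansive mappings with compact convex values. Suppose that a fixed point lies within distance $R$ of the starting point. With the endpoint condition, $N$ evaluations give a residual of at most $2R/N$. Without it, in a Hilbert space of dimension at least $16N$, no deterministic algorithm guarantees a residual below $RN^{-1/4}$, up to a power of $\log N$, even if each evaluation returns the whole set. For self-mappings of the ball of radius $\Delta\ge R$ about the starting point, the bound becomes $\min\{RN^{-1/4},\Delta/N\}$. Both bounds are attained up to logarithmic factors.

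**Mathematics Subject Classification.** 47H04, 47H09, 47J25, 68Q17.

**Keywords.** Multivalued nonexpansive mappings, endpoint condition, Halpern iteration, lower bounds, split null point problems.

## 1. Introduction

All Hilbert spaces in this paper are real. The letter $C$ denotes a nonempty closed convex subset of a Hilbert space $\mathcal H$, and $c,c'$ denote positive absolute constants.

Let $B_1,B_2$ be maximal monotone operators, $A$ a bounded linear operator, and $T$ a multivalued self-mapping of $C$. Jailoka and Suantai [6] studied the problem of finding $x$ such that

$$x\in Tx,\qquad 0\in B_1x,\qquad 0\in B_2(Ax). \tag{1.1}$$

They proved that an algorithm of Halpern type [4] converges strongly if (1.1) is solvable, $T$ is demicontractive, $I-T$ is demiclosed at zero, and $T$ satisfies the *endpoint condition*

$$Tp=\{p\}\quad\text{for every fixed point }p. \tag{1.2}$$

Their Corollary 3.2 passes to the best approximation operator of $T$, which again satisfies (1.2).

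Condition (1.2) is restrictive: it fails for every constant mapping whose value has more than one point. Pietramala [13] showed that Browder's approximants need not converge without it. Such an example concerns one method, and leaves open what a different method could achieve.

A natural measure for comparing all methods is the residual $d(x,Tx)$ after $N$ evaluations, given a fixed point within distance $R$ of the starting point. For single-valued nonexpansive mappings, Lieder [10] obtained the bound $2R/N$ for Halpern's iteration; see also [2,3]. Park and Ryu [14] proved that it is optimal. Under (1.2) the same bound holds for multivalued mappings (Proposition 4.1). Recently, Vlatakis-Gkaragkounis and Xiong [17] proved CLS-completeness for set-valued contractions given by circuits, with the metric as part of the input. For multivalued nonexpansive mappings with convex values in Hilbert spaces, the best published evaluation lower bound known to us is the single-valued one, of order $R/N$.

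In this article we show that without (1.2) the exponent drops from $1$ to $1/4$, for deterministic algorithms in high dimension. In Sect. 3 we prove this lower bound, and also bound from below the distance that an algorithm must travel. In Sect. 4 we show that the exponents are exact and return to problem (1.1). The contribution of the paper is the lower bounds. The upper bounds are proved only to establish sharpness, and we claim no priority for them. Sect. 5 contains a numerical example.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, $KC(C)$ for the family of nonempty compact convex subsets of $C$, $H$ for the Pompeiu–Hausdorff metric, and $F(T)=\{p:p\in Tp\}$.

A mapping $T:C\to KC(C)$ is *nonexpansive* if $H(Tx,Tx')\le\|x-x'\|$ for all $x,x'\in C$. Equivalently,

$$\text{for each }z\in Tx\text{ there is }z'\in Tx'\text{ with }\|z-z'\|\le\|x-x'\|. \tag{2.1}$$

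**Definition 2.1.** An *algorithm* on $C$ is any deterministic rule that chooses $x_t\in C$ from the sets $Tx_1,\dots,Tx_{t-1}$, for $t=1,\dots,N$. It may depend on $C$, $N$, a starting point $u$, a bound $R$, and a target accuracy.

There is no restriction on memory or arithmetic, and no linear span assumption. An output point counts as one more evaluation.

We use three classical results.

**Lemma 2.2** (Kirszbraun [8]). *A single-valued nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.3** (Minimax theorem; see [15]). *Let $P,Q$ be nonempty compact convex subsets of Euclidean spaces. If $\psi:P\times Q\to\mathbb R$ is continuous, concave in the first variable and convex in the second, then $\max_P\min_Q\psi=\min_Q\max_P\psi$.*

**Lemma 2.4** (Arveson's distance formula [1]). *Let $G:X\to Y$ be a linear mapping between Euclidean spaces, and let $(X_j)$ and $(Y'_j)$ be finite increasing chains of subspaces of $X$ and $Y$. There is a linear $B:X\to Y$ with $BX_j\subset Y'_j$ for all $j$ and*

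$$\|G-B\|=\max_j\big\|(I-P_{Y'_j})G|_{X_j}\big\|.$$

This form follows from the usual one applied to the operator $(x,y)\mapsto(0,Gx)$ and the nest $(X_j\oplus Y'_j)$. For real scalars, complexify and take real parts.

## 3. Main Results

We first state the two lower bounds.

**Theorem 3.1.** *Let $N\ge4$, $\dim\mathcal H\ge16N$, $u\in\mathcal H$, $0<R<\infty$ and $R\le\Delta\le\infty$. Let $C$ be the closed ball of radius $\Delta$ about $u$, with $C=\mathcal H$ if $\Delta=\infty$. For every algorithm on $C$ there is a nonexpansive $T:C\to KC(C)$ with a fixed point within distance $R$ of $u$ such that*

$$\min_{t\le N}d(x_t,Tx_t)\ \ge\ \frac{c}{(\log N)^{56}}\,\min\Big\{\frac{R}{N^{1/4}},\frac{\Delta}{N}\Big\}.$$

**Theorem 3.2.** *Let $N\ge4$, $\dim\mathcal H\ge16N$, $u\in\mathcal H$, and let $R,\varepsilon>0$ satisfy $R/\varepsilon\ge c'(\log N)^{42}$. For every algorithm on $\mathcal H$ there is a nonexpansive $T:\mathcal H\to KC(\mathcal H)$ with a fixed point within distance $R$ of $u$ such that, for all $t\le N$,*

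$$d(x_t,Tx_t)\le\varepsilon\quad\Longrightarrow\quad\|x_t-u\|\ge\frac{c}{(\log N)^{112}}\,\frac{R^4}{\varepsilon^3}.$$

The construction is as follows, with logarithms ignored. A multivalued mapping $S$ pushes the points of a cone of height $L$ upward by $\varepsilon_0\approx1/L$, so its approximate fixed points lie near the top. The values of $S$ are round in all undiscovered directions. They conceal a slow rotation $f$, modified near the apex, which increases squared norms by at most $R_0^2\approx1/L$. This allows us to attach a fixed point at distance $R_0$ without changing any answer. Finally, a shift makes reaching the top cost $L/\varepsilon_0\approx(R_0/\varepsilon_0)^4$ evaluations.

Several ingredients are classical. The adaptive choice of bases is Nemirovsky's [12], and shifts underlie the single-valued lower bound [14]. Hiding the zero of a vector field at the end of a chain is in the spirit of [5,7]. The dyadic estimate below is the Rademacher–Menshov device; compare [9].

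For the rest of this section, let

$$D=2^h\ge16,\qquad\sigma=\frac1{h+1},\qquad\ell=2^{-21}\sigma^{14}.$$

The first lemma gives a vector field that reveals a chain one step at a time, yet stays positively correlated with a skew affine field.

**Lemma 3.3.** *There are Euclidean spaces $Y_0\subset\dots\subset Y_{D-1}=Y$ with $\dim Y_j=2j+1$, a skew-adjoint operator $U$ on $Y$ and a vector $b\in Y$ with $\|U\|,\|b\|\le\frac12$, and a polynomial mapping $\nu:Y\to Y$ such that:*

(i) *$\|\nu(\eta)\|\le1$ and $\|\nu'(\eta)\|\le1$ if $\|\eta\|\le1$;*

(ii) *$\langle\nu(\eta),\eta\rangle\le0$ if $\|\eta\|=1$;*

(iii) *$\nu(Y_j)\subset Y_{j+1}$ for $j\le D-2$;*

(iv) *$\langle\nu(\eta),b+U\eta\rangle\ge16\ell$ if $\eta\in Y_{D-2}$ and $\|\eta\|\le1$.*

*Proof.* Index the coordinates of $\mathbb R^D$ by $0,\dots,D-1$. Put

$$\lambda(I)=\sum_{i\in I}\lambda_i,\qquad|\lambda|^2=\sum_I\lambda(I)^2,$$

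where the last sum runs over all dyadic intervals, including the singletons and the whole range. Let $|\cdot|_*$ be the dual norm with respect to the dot product. Both norms are Euclidean. On $X=\mathbb R^D\times\mathbb R^D$ define

$$\|(\lambda,\mu)\|^2=|\lambda|^2+|\mu|_*^2,\qquad\omega\big((\lambda,\mu),(\lambda',\mu')\big)=\lambda\cdot\mu'-\lambda'\cdot\mu.$$

The form $\omega$ is skew, and $|\omega(x,x')|\le\|x\|\|x'\|$.

Let $X_j$ consist of the pairs supported in $[0,j]$. Put $Y=\{(\lambda,\mu):\sum_i\lambda_i=0\}$ and $Y_j=Y\cap X_j$. Define $G:X\to Y$ by $\langle Gx,y\rangle=\omega(x,y)$ for $y\in Y$, so that $\|G\|\le1$. We claim that

$$\|P_{Y_{j+1}}Gx\|\ge\sigma\|x\|\qquad(x\in X_j,\ j\le D-2). \tag{3.1}$$

Let $Q\lambda$ be the restriction of $\lambda$ to $[0,j]$. Let $\tilde Q\lambda$ be $Q\lambda$ with the additional entry $-\lambda([0,j])$ at position $j+1$. On a dyadic interval $I$ not containing $j+1$, both vectors have sum $\lambda(I)$ or $0$.

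There are $h+1$ dyadic intervals $[i,i']$ containing $j+1$. On such an interval the two sums are $\lambda([i,j])$ and $-\lambda([0,i-1])$. Each of the sets $[i,j]$ and $[0,i-1]$ is a disjoint union of at most $h$ dyadic intervals, so each sum has square at most $h|\lambda|^2$. Hence $Q$ and $\tilde Q$ have norm at most $\sqrt{1+h(h+1)}\le1/\sigma$. By duality, $Q$ satisfies the same bound for $|\cdot|_*$.

Given $x\in X_j$, choose $x'=(\lambda',\mu')$ with $\|x'\|=\|x\|$ and $\omega(x,x')=\|x\|^2$. Then $y=(\tilde Q\lambda',Q\mu')$ belongs to $Y_{j+1}$ and satisfies $\omega(x,y)=\|x\|^2$ and $\|y\|\le\|x\|/\sigma$. This proves (3.1).

By (3.1), $x\mapsto\|Gx\|$ is a Euclidean norm on $X_{D-2}$, and

$$\|(I-P_{Y_{j+1}})Gx\|\le(1-\sigma^2/2)\|Gx\|\qquad(x\in X_j).$$

Apply Lemma 2.4 with this norm. We obtain a linear $B:X_{D-2}\to Y$ with $BX_j\subset Y_{j+1}$ and $\|Gx-Bx\|\le(1-\sigma^2/2)\|Gx\|$. Therefore

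$$\|Bx\|\le2\|x\|,\qquad\langle Gx,Bx\rangle\ge\frac{\sigma^2}2\|Gx\|^2\ge\frac{\sigma^4}2\|x\|^2\qquad(x\in X_{D-2}). \tag{3.2}$$

Extend $B$ by zero on the orthogonal complement of $X_{D-2}$ in $X$.

Let $\theta=\sigma^5/32$ and $x_0=((\theta,0,\dots,0),0)$, so that $\|x_0\|=\theta/\sqrt\sigma\le1$. Set

$$U=\tfrac12G|_Y,\qquad b=\tfrac12Gx_0,\qquad\nu(\eta)=\tfrac1{16}\big(B(x_0+\eta)-4\|\eta\|^2\eta\big).$$

On the unit ball, $\|B(x_0+\eta)\|\le4$ and $\|\nu'(\eta)\|\le14/16$. This gives (i) and (ii). Statement (iii) follows from $BX_j\subset Y_{j+1}$.

For (iv), put $x=x_0+\eta$. Its first component has total sum $\theta$, so $\|x\|\ge\theta$ and $\|\eta\|\le\|x\|+\|x_0\|\le2\|x\|/\sqrt\sigma$. Also $|\langle Gx,\eta\rangle|=|\omega(x,x_0)|\le\theta\|x\|/\sqrt\sigma$. Since $\|\eta\|\le1$,

$$4\|\eta\|^2|\langle Gx,\eta\rangle|\le\frac{8\theta}{\sigma}\|x\|^2=\frac{\sigma^4}4\|x\|^2.$$

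Together with (3.2), this yields $\langle\nu(\eta),b+U\eta\rangle\ge\frac1{32}\cdot\frac{\sigma^4}4\theta^2=16\ell$. □

We next construct $S$ and $f$.

**Lemma 3.4.** *Let $L\ge4$, $\kappa=1/(1000L)$ and $\rho=32\kappa\ell^4$. There are a nonexpansive $S:Y\times\mathbb R\to KC(Y\times\mathbb R)$, with values in the ball of radius $10L$ about $0$, and a single-valued nonexpansive self-mapping $f$ of $Y\times\mathbb R$ such that, for every $x=(y,s)$:*

(i) *each $z=(y',s')\in Sx$ satisfies $\|z-x\|\ge\rho/\sqrt5$ or $s'\ge L/2$;*

(ii) *if $y\in Y_j$ and $j\le D-2$, then $Sx$ is invariant under every orthogonal mapping of $Y$ that fixes $Y_{j+1}$ pointwise;*

(iii) *$\|f(x)\|^2\le\|x\|^2+\ell^2/L$;*

(iv) *$f(x)\in Sx$ if $y\in Y_{D-2}$.*

*Proof.* Let $K=\{(y,s):\|y\|\le s\le L\}$. For $a\in Y$ with $\|a\|\le2$, write $e_a=(a,1)$, so that $\|e_a\|\le\sqrt5$. For $x=(y,s)\in K$ with $s\ge1$, define

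$$\eta=\frac ys,\qquad q=sa-y-\ell\nu(\eta),\qquad\chi(s)=\kappa\Big(1-\frac1s+\frac{s-1}L\Big),$$

$$g(x,a)=\rho\Big(1+\frac1s\Big)-\chi(s)\|q\|^2.$$

For $x\in K$ with $s\le1$, put $g(x,a)=2\rho$. Then $g$ is continuous, concave in $a$, and at most $2\rho$. For $s\ge1$ we have $0\le\chi\le2\kappa$ and $\|q\|\le4s$. Set

$$S_0x=\{z:\langle z-x,e_a\rangle\ge g(x,a)\text{ whenever }\|a\|\le2\}\qquad(x\in K).$$

*Step 1. The function $\phi(x,a)=\langle x,e_a\rangle+g(x,a)$ is $\|e_a\|$-Lipschitz in $x\in K$.*

This is clear on the part $s\le1$, so it suffices to treat the part $s\ge1$. Let $\partial$ denote the derivative in $x$ along $e_a$. We have $\partial(sa-y)=0$ and $\partial\eta=(sa-y)/s^2$. Lemma 3.3(i) then gives $\|\partial q\|\le\ell(\|q\|+\ell)/s^2$. Put

$$E=\frac{\rho}{s^2}+\kappa\Big(\frac1{s^2}+\frac1L\Big)\|q\|^2.$$

Then $\partial g=-E-2\chi\langle q,\partial q\rangle$. Since $\ell\le1/16$,

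$$|2\chi\langle q,\partial q\rangle|\le\frac\kappa{s^2}\big(4\ell\|q\|^2+4\ell^2\|q\|\big)\le\frac\kappa{s^2}\Big(\frac12\|q\|^2+16\ell^4\Big)\le\frac E2.$$

Thus $E/2\le-\partial g\le3E/2$.

Moreover, $\|\nabla_yg\|\le2\chi(1+\ell)\|q\|\le5\kappa\|q\|$, and the partial derivative of $g$ in $s$ equals $\partial g-\langle a,\nabla_yg\rangle$. Hence

$$\|\nabla_xg\|^2\le2(\partial g)^2+9\|\nabla_yg\|^2\le\tfrac92E^2+225\kappa^2\|q\|^2.$$

Now $E\le\kappa(17+16L)\le0.033$ and $\kappa^2\|q\|^2\le\kappa LE=E/1000$. It follows that $\|\nabla_xg\|^2\le E\le-2\partial g$. Therefore

$$\|\nabla_x\phi\|^2=\|e_a\|^2+2\partial g+\|\nabla_xg\|^2\le\|e_a\|^2.$$

*Step 2. Definition and nonexpansiveness of $S$.*

Let $x,x'\in K$, $z\in S_0x$ and $r=\|x-x'\|$. By Lemma 2.3 and Step 1,

$$\max_{\|v\|\le r}\min_{\|a\|\le2}\big[\langle z+v,e_a\rangle-\phi(x',a)\big]=\min_{\|a\|\le2}\big[\langle z,e_a\rangle+r\|e_a\|-\phi(x',a)\big]\ge0.$$

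So $S_0$ satisfies (2.1).

Since $\phi\le3L+2\rho\le4L$, every set $S_0x$ contains $(0,4L)$. Let $\mathcal B$ be the closed ball of radius $6L$ about this point. By convexity, $P_{\mathcal B}$ maps $S_0x$ into itself. Hence

$$Sx=S_0(P_Kx)\cap\mathcal B$$

also satisfies (2.1). Its values are nonempty, compact and convex, and lie in the ball of radius $10L$ about $0$.

*Step 3. Proof of (i) and (ii).*

Write $\bar x=P_Kx=(\bar y,\bar s)$, and let $z=(y',s')\in Sx$. If $\bar s=L$, the choice $a=0$ gives $s'\ge L-32\kappa L^2\ge L/2$.

If $\bar s<L$, we find $a$ such that

$$g(\bar x,a)\ge\rho\qquad\text{and}\qquad\langle x-\bar x,e_a\rangle\le0. \tag{3.3}$$

For $\bar s\le1$, take $a=0$. The second inequality holds because $\bar x+e_0\in K$.

For $1<\bar s<L$, take $\eta=\bar y/\bar s$ and $a=\eta+\ell\nu(\eta)/\bar s$, so that $q=0$. Here $x-\bar x=r(\eta,-1)$ with $r\ge0$, and $r=0$ unless $\|\eta\|=1$. Thus $\langle x-\bar x,e_a\rangle=r\ell\langle\eta,\nu(\eta)\rangle/\bar s\le0$ by Lemma 3.3(ii).

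From (3.3) we get $\langle z-x,e_a\rangle\ge\rho$, which proves (i).

By the rotational symmetry of $K$, the vector $\bar y$ is a multiple of $y$. If $y\in Y_j$ and an orthogonal mapping $O$ fixes $Y_{j+1}$ pointwise, then Lemma 3.3(iii) gives $\phi(\bar x,Oa)=\phi(\bar x,a)$. This proves (ii).

*Step 4. Definition of $f$ and proof of (iii).*

Put

$$M(y,s)=(Uy+sb,-\langle b,y\rangle),\qquad\xi=8\kappa\ell^2,\qquad\beta(s)=14\xi\max\{3-s,0\}.$$

The operator $M$ is skew-adjoint with $\|M\|\le1$, and $\xi<10^{-5}$. Hence $V=(1-\xi^2)I+\xi M$ has norm at most $1$. Define

$$f(x)=V\big(\bar x+\beta(\bar s)e_0\big).$$

This is a composition of nonexpansive mappings, and

$$\|f(x)\|^2\le\|\bar x\|^2+2\bar s\beta(\bar s)+\beta(\bar s)^2\le\|\bar x\|^2+64\xi\le\|\bar x\|^2+\ell^2/L.$$

Since $\|\bar x\|\le\min\{\|x\|,\sqrt2L\}$, we obtain (iii) and $f(x)\in\mathcal B$.

*Step 5. Proof of (iv).*

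We may assume that $x\in K$. For $\|a\|\le2$ we have $\langle Ve_0,e_a\rangle\ge\frac12$ and $\langle x,e_a\rangle\le3s$. So

$$\langle f(x)-x,e_a\rangle\ge\xi\langle Mx,e_a\rangle-3\xi^2s+\tfrac12\beta(s). \tag{3.4}$$

If $s\le2$, the right side is at least $7\xi-\sqrt{40}\,\xi-6\xi^2\ge\xi/2\ge2\rho\ge g(x,a)$.

If $s\ge2$, write $e_a=x/s+(sa-y,0)/s$. Since $\langle Mx,x\rangle=0$, Lemma 3.3(iv) gives

$$\langle Mx,e_a\rangle=\langle b+U\eta,\,q+\ell\nu(\eta)\rangle\ge16\ell^2-\|q\|.$$

We also have

$$16\xi\ell^2=4\rho,\qquad3\xi^2L\le\rho,\qquad\xi\|q\|\le\frac\kappa2\|q\|^2+\frac{\xi^2}{2\kappa}\le\chi(s)\|q\|^2+\rho.$$

So the right side of (3.4) is at least $2\rho-\chi(s)\|q\|^2\ge g(x,a)$. In both cases $f(x)\in S_0x$, and hence $f(x)\in Sx$. □

We now add the shift and attach the fixed point.

**Proposition 3.5.** *Let $N\ge4$, let $D$ be the least power of two exceeding $2N$, and let $L\ge4$. Put*

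$$R_0=\frac\ell{\sqrt L},\qquad\varepsilon_0=\frac{\ell^4}{250L},\qquad\Delta_0=21L+D\varepsilon_0.$$

*Suppose that $\dim\mathcal H\ge4D$ and that $C$ contains the closed ball of radius $\Delta_0$ about $0$. For every algorithm on $C$ there is a nonexpansive $T:C\to KC(C)$, with values in a finite-dimensional subspace and with a fixed point of norm $R_0$, such that for $t\le N$*

$$d(x_t,Tx_t)\le\varepsilon_0\quad\Longrightarrow\quad D\varepsilon_0\ge L/2\ \text{ and }\ \|x_t\|\ge L/3. \tag{3.5}$$

*Proof.* Identify a $4D$-dimensional subspace $\mathcal H_0$ of $\mathcal H$ with $W\times Y\times\mathbb R\times Z$, where $W=Z=\mathbb R^D$ carry the usual norm. The *components* $(w,y,s,\zeta)$ of $x\in\mathcal H$ are those of $P_{\mathcal H_0}x$. Let $Z_j$ be the span of the first $j$ coordinate vectors of $Z$. Let $\bar\zeta$ be the projection of $\zeta$ onto the ball of radius $10L+D\varepsilon_0$ about $0$.

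The linear mapping

$$\Pi(y,s,\zeta)=\Big(y,\ \sqrt{1-1/D}\;s,\ \big(s/\sqrt D,\zeta_1,\dots,\zeta_{D-1}\big)\Big)$$

has norm at most $1$. Hence

$$T_0x=\{w'\in W:\|w'\|\le R_0\}\times\Pi\big(S(y,s)\times\{\bar\zeta\}\big)$$

is nonexpansive. Its values are compact convex subsets of the ball of radius $\Delta_0$ in $\mathcal H_0$.

*Step 1. The implication (3.5) holds for $T_0$ at every $x$ with $\zeta_D=0$.*

Suppose that $d(x,T_0x)\le\varepsilon_0$, and let a nearest point of $T_0x$ arise from $(y',s')\in S(y,s)$. Write $\bar\zeta=\alpha\zeta$ with $0<\alpha\le1$. There is $r\in Z$ with $\|r\|\le\varepsilon_0$ such that

$$\zeta_1=s'/\sqrt D+r_1,\qquad\zeta_i=\alpha\zeta_{i-1}+r_i\quad(2\le i\le D).$$

Thus $|\zeta_i|\le10L/\sqrt D+\sqrt D\,\varepsilon_0$ for all $i$. Therefore $\|\zeta\|\le10L+D\varepsilon_0$, and we may take $\alpha=1$. Summing the equations and using $\zeta_D=0$ gives $|s'|\le D\varepsilon_0$.

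It follows that $|s'-s|\le\varepsilon_0+|s'|/D\le2\varepsilon_0$. Also $\|y'-y\|\le\varepsilon_0$. Since $\rho=8\varepsilon_0$,

$$\|(y',s')-(y,s)\|\le\sqrt5\,\varepsilon_0<\rho/\sqrt5.$$

Lemma 3.4(i) yields $s'\ge L/2$. Hence $D\varepsilon_0\ge L/2$ and $\|x\|\ge s\ge L/3$.

*Step 2. The answers.*

For orthogonal mappings $\Phi$ of $Y$ and $\Psi$ of $Z$, let $\mathcal O$ act on $\mathcal H$ by $\Phi$ on $Y$, by $\Psi$ on $Z$, and as the identity on their orthogonal complement.

Suppose that the components of $x$ satisfy $y\in\Phi Y_j$ and $\zeta\in\Psi Z_j$, where $j\le D-2$. Then the set $\mathcal OT_0\mathcal O^{-1}x$ depends only on the restrictions $\Phi|_{Y_{j+1}}$ and $\Psi|_{Z_{j+1}}$. For $\Phi$ this is Lemma 3.4(ii). For $\Psi$ it follows from the form of $\Pi$.

We define $\Phi$ and $\Psi$ while the algorithm runs, starting with the identity on $Y_0$ and on $Z_0=\{0\}$. Before query $t$, they are linear isometries defined on $Y_{2t-2}$ and $Z_{2t-2}$. Given $x_t$, extend them isometrically so that its components satisfy $y_t\in\Phi Y_{2t-1}$ and $\zeta_t\in\Psi Z_{2t-1}$. This is possible because the dimensions strictly increase. Extend them further to $Y_{2t}$ and $Z_{2t}$ in any isometric way, and answer with $\mathcal OT_0\mathcal O^{-1}x_t$, which is now determined.

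The process can run for $N$ queries because $2N-1\le D-2$. Afterwards, complete $\Phi$ and $\Psi$ to orthogonal mappings and use them to change coordinates. In the new coordinates, all answers are values of $T_0$, and every query has $y\in Y_{D-2}$ and $\zeta_D=0$.

*Step 3. The fixed point.*

Since $\dim W>N$, there is $w^*\in W$ of norm $R_0$ orthogonal to the $W$-components of all queries. Let $p=(w^*,0,0,0)$. Define $\varphi(p)=p$, and at each query $x$ put

$$\varphi(x)=\big(w^*,\ \Pi(f(y,s),\bar\zeta)\big).$$

This mapping is nonexpansive on the set of queries. By Lemma 3.4(iii), each query also satisfies

$$\|\varphi(x)-p\|^2\le\|(y,s)\|^2+R_0^2+\|\zeta\|^2\le\|x-p\|^2.$$

By Lemma 3.4(iv), $\varphi(x)\in T_0x$ at each query.

Extend $\varphi$ to $\mathcal H$ by Lemma 2.2, and compose it with the projection onto the ball of radius $\Delta_0$ in $\mathcal H_0$. This leaves the prescribed values unchanged. Define

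$$Tx=\operatorname{co}\big(T_0x\cup\{\varphi(x)\}\big)\qquad(x\in C).$$

Property (2.1) passes to unions and convex hulls, so $T:C\to KC(C)$ is nonexpansive. We have $p\in Tp$, and $Tx_t=T_0x_t$ for $t\le N$. Hence the algorithm makes the same queries on $T$, and (3.5) follows from Step 1. □

*Proof of Theorem 3.1.* Translate so that $u=0$, and take $D$ as in Proposition 3.5. Then $16\le D\le4N$ and $\ell\ge c(\log N)^{-14}$. Choose $L=\sqrt D$. Then $D\varepsilon_0<L/2$ and $\Delta_0\le22L$, so by (3.5) every query has residual greater than $\varepsilon_0$.

Apply the proposition with all lengths multiplied by $\tau=\min\{R/R_0,\Delta/(22L)\}$. The fixed point has norm at most $R$, the values lie in $C$, and every residual exceeds

$$\tau\varepsilon_0=\min\Big\{\frac{\ell^3R}{250D^{1/4}},\ \frac{\ell^4\Delta}{5500D}\Big\}.\qquad\square$$

*Proof of Theorem 3.2.* Again take $u=0$, and choose $L=(\ell^3R/(250\varepsilon))^2$. For a sufficiently large $c'$, the hypothesis gives $L\ge4$. Apply Proposition 3.5 with all lengths multiplied by $\tau=R/R_0$. Then

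$$\tau\varepsilon_0=\varepsilon,\qquad\frac{\tau L}3=\frac{\ell^8}{3\cdot250^3}\,\frac{R^4}{\varepsilon^3}.\qquad\square$$

## 4. Sharpness and Consequences of the Main Results

In this section we match the lower bounds and apply them to problem (1.1).

### 4.1. Halpern's Iteration

We combine Nadler's selection rule [11] with the known analysis of Halpern's iteration [3,10,14].

**Proposition 4.1.** *Let $T:C\to KC(C)$ be nonexpansive and $u\in C$. Put $x_1=u$, $z_1=P_{Tu}u$ and*

$$x_{n+1}=\frac{u+nz_n}{n+1},\qquad z_{n+1}=P_{Tx_{n+1}}z_n. \tag{4.1}$$

(i) *If $C$ lies in the ball of radius $\Delta$ about $u$, then $d(x_n,Tx_n)\le2\Delta/(n-1)$ for $n\ge2$.*

(ii) *If $Tp=\{p\}$ for some $p$ with $\|p-u\|\le R$, then $d(x_n,Tx_n)\le2R/n$.*

*Proof.* Take $u=0$ and $v_n=z_n-x_n$. By (2.1),

$$\|v_{n+1}-v_n\|^2+2\langle v_{n+1}-v_n,x_{n+1}-x_n\rangle\le0.$$

Use $x_{n+1}-x_n=v_n-x_{n+1}/n$ in the product with $v_{n+1}$, and $x_{n+1}-x_n=(nv_n-x_n)/(n+1)$ in the product with $v_n$. This shows that $n(n-1)\|v_n\|^2-2n\langle v_n,x_n\rangle$ is nonincreasing. It vanishes for $n=1$, so

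$$(n-1)\|v_n\|^2\le2\langle v_n,x_n\rangle,$$

which gives (i). In case (ii) we have $\|z_n-p\|\le\|x_n-p\|$, and hence $\|v_n\|^2+2\langle v_n,x_n\rangle\le2R\|v_n\|$. Adding the last two inequalities proves (ii). □

### 4.2. An Algorithm Attaining the Exponent 1/4

**Theorem 4.2.** *Let $u\in C$ and $0<\varepsilon\le R$. There is an algorithm which, for every nonexpansive $T:C\to KC(C)$ with a fixed point within distance $R$ of $u$, queries a point $x$ with $d(x,Tx)\le\varepsilon$ within*

$$c'(R/\varepsilon)^4\log^2(2R/\varepsilon)$$

*evaluations. All queries lie within distance $c'R^4\varepsilon^{-3}\log(2R/\varepsilon)$ of $u$.*

*Proof.* We may take $u=0$. Since $d(P_Cx,TP_Cx)\le d(x,TP_Cx)$, we may replace $T$ by $TP_C$ and assume that $C=\mathcal H$. Let $p\in Tp$ with $\|p\|\le R$.

*Step 1. Displacements with a small average.*

For each $x$, property (2.1) gives $v\in Tx-x$ with $\|x+v-p\|\le\|x-p\|$. Thus $\|v\|^2+2\langle v,x\rangle\le2R\|v\|\le\frac12\|v\|^2+2R^2$, that is,

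$$\langle v,x\rangle+\tfrac14\|v\|^2\le R^2. \tag{4.2}$$

The vector $v(x)=P_{Tx}(-x)-x$ minimizes the left side over $Tx-x$, so it also satisfies (4.2).

We use shrinking projections, as in [16]. Put $\Lambda=4R^2/\varepsilon$, $x_1=0$, $v_t=v(x_t)$ and

$$C_t=\{x:\langle v_i,x\rangle\ge2R^2\text{ for all }i\le t\}.$$

As long as $C_t$ contains a point of norm at most $\Lambda$, let $x_{t+1}=P_{C_t}0$. In that case $v_t\ne0$, and (4.2) gives $\langle v_t,x_{t+1}-x_t\rangle\ge R^2+\frac14\|v_t\|^2\ge R\|v_t\|$. Together with the nesting of the sets $C_t$, this implies

$$\|x_{t+1}-x_t\|\ge R,\qquad\|x_{t'}-x_t\|^2\le\|x_{t'}\|^2-\|x_t\|^2\quad(t<t'). \tag{4.3}$$

The process therefore stops after at most $1+\Lambda^2/R^2$ evaluations. At that time $\max_{\|x\|\le\Lambda}\min_t\langle v_t,x\rangle\le2R^2$. Lemma 2.3, applied in the span of the $v_t$, gives convex weights $\pi_t$ with

$$\Big\|\sum_t\pi_tv_t\Big\|\le2R^2/\Lambda=\varepsilon/2.$$

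Discard the indices of weight zero.

*Step 2. Moving several points at once.*

Consider points $z_i\in Ta_i$ with convex weights $\pi_i$ and mean displacement $\bar v=\sum_i\pi_i(z_i-a_i)$. Given vectors $d_i$ with $\sum_i\pi_id_i=0$, put

$$a_i'=a_i+\bar v+d_i,\qquad z_i'=P_{Ta_i'}z_i.$$

The new mean displacement is $\bar v'=\sum_i\pi_i(z_i'-z_i)$. Hence

$$\|\bar v'\|^2\le\sum_i\pi_i\|\bar v+d_i\|^2=\|\bar v\|^2+\sum_i\pi_i\|d_i\|^2. \tag{4.4}$$

Now let vectors $r_i$ of norm at most $r$ be given. Apply this move $k$ times with $d_i=(r_i-\sum_j\pi_jr_j)/k$. Each $a_i$ is then moved by $r_i$, apart from a common translation. By (4.4), $\|\bar v\|^2$ increases by at most $r^2/k$.

*Step 3. Merging the points.*

Let $m$ be the least integer with $2^m>\Lambda^2/R^2$. At level $j=0,\dots,m$, divide $[0,\Lambda^2]$ dyadically into $2^j$ intervals, and group the indices $t$ by the interval containing $\|x_t\|^2$. Represent a group by its first point $x_t$, and give it the total weight of its members.

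By (4.3), the groups of level $m$ are singletons. Also by (4.3), the representative of a group of level $j\ge1$ has squared distance at most $2^{1-j}\Lambda^2$ from that of its parent.

Start with the pairs $(x_t,x_t+v_t)$. For $j=m,\dots,1$, use Step 2 with $k_j=\lceil2^{2-j}m\Lambda^2/\varepsilon^2\rceil$ to move each representative to that of its parent, up to a common translation. Sibling groups then occupy the same point. Replace their selected values by the weighted mean, which is allowed because the values of $T$ are convex.

Each level increases $\|\bar v\|^2$ by at most $\varepsilon^2/(2m)$. We end with a single pair $z\in Tx$ satisfying $\|z-x\|^2\le\varepsilon^2/4+\varepsilon^2/2$. The number of evaluations is at most

$$1+\frac{\Lambda^2}{R^2}+\sum_{j=1}^m2^jk_j\le c'\,\frac{m^2\Lambda^2}{\varepsilon^2}.$$

Finally, the mean position moves by at most $\varepsilon$ in each of the $\sum_jk_j\le c'm\Lambda^2/\varepsilon^2$ moves, and all points stay within $2\Lambda$ of it. This gives the bound on the distance. □

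Thus the exponents in Theorem 3.2 are exact. Theorem 3.1, Proposition 4.1(i), Theorem 4.2 and the trivial bound $d(u,Tu)\le2R$ also give the following.

**Corollary 4.3.** *In the setting of Theorem 3.1, let $\mathcal E_N$ be the infimum over algorithms of the worst-case value of $\min_{t\le N}d(x_t,Tx_t)$. Then*

$$\frac{c}{(\log N)^{56}}\ \le\ \frac{\mathcal E_N}{\min\{RN^{-1/4},\,\Delta/N\}}\ \le\ c'\sqrt{\log N}.$$

### 4.3. The Split Null Point Problem

In (1.1), take $A=I$, $B_2=0$, and let $B_1$ be the subdifferential of the indicator function of $C$. The solution set is then $F(T)$.

The mappings $T$ of Proposition 3.5 are $0$-demicontractive. They are Hausdorff continuous with values in a finite-dimensional subspace, so $I-T$ is demiclosed at zero. These data therefore satisfy every hypothesis of [6, Theorem 3.1] except (1.2).

**Corollary 4.4.** *Suppose that the endpoint condition is deleted from the hypotheses of [6, Theorem 3.1]. Then, in the settings of Theorems 3.1 and 3.2, those lower bounds apply to every deterministic algorithm for (1.1), even if evaluations of $A$, $A^*$ and the resolvents are free.*

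For comparison, let $T$ be any $k$-demicontractive mapping satisfying (1.2). Telescoping inequality (3.5) of [6] along Mann's iteration with step $(1-k)/2$ gives a best residual of at most $2R/((1-k)\sqrt N)$. On the whole space, nonexpansive convex-valued mappings without (1.2) thus have a worse optimal rate than demicontractive mappings with it.

## 5. A Numerical Example

The following planar example shows the simplest part of the construction: a fixed point lying in a direction that the iteration does not explore.

**Example 5.1.** On $\mathbb R^2$, let

$$T(w,s)=[-1,1]\times\Big\{\sqrt{(w-1)^2+s^2}\Big\}.$$

This mapping is nonexpansive, $F(T)=\{1\}\times[0,\infty)$, and (1.2) fails. Take $u=0$, so that $R=1$.

Algorithm (4.1) produces $x_n=(0,s_n)$ with $(n+1)^2s_{n+1}^2=n^2+n^2s_n^2$. Consequently,

$$s_n^2=\frac{(n-1)(2n-1)}{6n},\qquad d(x_n,Tx_n)=\sqrt{1+s_n^2}-s_n\sim\frac{\sqrt3}{2\sqrt n}.$$

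Table 1 compares these values with the bound that would hold under (1.2).

**Table 1.** Algorithm (4.1) in Example 5.1

| $n$ | $s_n$ | $d(x_n,Tx_n)$ | $2R/n$ |
|---|---|---|---|
| 10 | 1.69 | 0.274 | 0.2 |
| 100 | 5.73 | 0.0866 | 0.02 |
| 1000 | 18.24 | 0.0274 | 0.002 |
| 10000 | 57.73 | 0.00866 | 0.0002 |

## 6. Concluding Remarks

For nonexpansive mappings with compact convex values on an infinite-dimensional Hilbert space, the endpoint condition determines the optimal deterministic rate. With it, residual $\varepsilon$ costs about $R/\varepsilon$ evaluations. Without it, the cost is $(R/\varepsilon)^4$ up to logarithmic factors.

We have not optimized the constants or the powers of the logarithm, so the lower bounds are of asymptotic interest only. We have also not treated randomized algorithms. Finally, our construction uses values whose dimension grows with $N$. We do not know the optimal rate when the dimension of the values is bounded, for instance when they are segments.
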